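# Optimal Estimation of Two-Way Effects under Assortative Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which prior for two-way effects is implied by a model of how the links were formed. Students and teachers with Gaussian effects are paired within markets by a logit rule with complementarities. We show that the posterior given outcomes and matches is approximately Gaussian, with a prior precision built from the Bethe Hessian of the graph. The resulting linear estimator is optimal among all estimators, up to an excess Bayes risk of order $\log\log\bar N/\bar N$, where $\bar N$ is the average market size. The graph need not be connected. The shrinkage class of Cheng, Ho, and Schorfheide (2025) contains this estimator when degrees are constant and sorting is below an explicit threshold. Above the threshold, the optimal value of their correlation hyperparameter exceeds one, and no data-driven member of their class is optimal.

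JEL CLASSIFICATION: C11, C13, C23, C55, C78

KEY WORDS: Assortative Matching, Bethe Hessian, Correlated Random Effects, Empirical Bayes, Network Formation, Permanents, Teacher Value-Added.

## 1 Introduction

In the two-way model of Abowd, Kramarz, and Margolis (1999), an outcome is the sum of a worker and a firm effect, or of a student and a teacher effect. Each unit has few matches, so least squares estimates are noisy, especially on weakly connected graphs (Jochmans and Weidner, 2019). Shrinkage reduces the noise but requires a prior. If able students tend to be paired with able teachers, the graph is itself informative about the effects, and the prior should depend on it.

Cheng, Ho, and Schorfheide (2025), henceforth CHS, propose such a prior. It is Gaussian, and a hyperparameter $\phi\in(-1,1)$ links its precision matrix to the normalized adjacency matrix. Under connectivity conditions, they show that an unbiased risk estimate selects an asymptotically best member of the resulting class. They postulate the prior without modeling the matches, and cite Bonhomme (2020) on the difficulty of reconciling the two. This paper asks whether a matching market delivers their prior, and what the best estimator is when it does not. We let independent Gaussian effects be matched by a finite-population version of the logit model of Choo and Siow (2006) and Dupuy and Galichon (2014).

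Our first contribution is to derive the prior. The exact distribution of the effects given the graph involves one permanent per market. We prove a dimension-free bound on the gradient of the log permanent. It shows that the score of the prior is close to a linear function, whose matrix is the Bethe Hessian of the graph. This matrix can be indefinite. We show that replacing it by its absolute value cannot increase the mean squared error of the score.

Our second contribution is an optimality result whose benchmark is the exact posterior mean. It therefore covers every competitor, linear or not. With $\bar N$ matches per market on average, our linear estimator has excess risk $O(\log\log\bar N/\bar N)$. This holds for every strength of positive sorting and every pattern of mobility across markets, including none. Five sample moments suffice to make the estimator feasible.

Third, we determine when the CHS class is large enough. Suppose students have $T$ matches and teachers have $d$. Let $\kappa=(T-1)(d-1)$, and let $\rho$ be the correlation of matched effects. The class is fully efficient if $\kappa\rho^2<1$. It is inefficient if $\kappa\rho^2>1$, or if $\rho\neq0$ and class sizes vary. The loss can be large. When $\kappa\rho^4>1$, the optimal estimator explains a fixed share of the variance of teacher effects however noisy the outcomes are, while the share explained by the CHS oracle vanishes with the signal-to-noise ratio.

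Fourth, we go beyond normality. CHS describe the construction of a nonparametric prior under matching as an open question. We give such a prior and prove its validity for strongly log-concave effects, under a convexity condition and taking the distributions as known.

Existing approaches to two-way effects treat the links in other ways. Abowd, McKinney, and Schmutte (2019) and Bonhomme, Lamadon, and Manresa (2019) use finitely many latent classes. He and Robin (2026) study ridge estimators on block-model graphs. Chen, Deb, and Ignatiadis (2026) study nonparametric empirical Bayes methods for effects drawn independently of the design. To our knowledge, no tractable estimator has been shown to attain the Bayes risk when degrees are bounded and matches depend on continuous effects. Our guarantee complements that of CHS, which holds within a class but needs no model for the effects or the matches.

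The Bethe Hessian was introduced for community detection by Saade, Krzakala, and Zdeborová (2014), and $\kappa\rho^4=1$ is the threshold of Kesten and Stigum (1966). Optimality results for sparse block models with binary labels include Mossel, Neeman, and Sly (2016), Abbe, Cornacchia, Gu, and Polyanskiy (2021), and Yu and Polyanskiy (2022). They analyze belief propagation on trees. Our posterior approximation uses no tree argument and comes with a rate.

Our matching rule is the discrete Schrödinger bridge of Harchaoui, Liu, and Pal (2020), from whom we borrow a change of measure to independent pairs. They, Ottolini and Starr (2026), and Duan, Lyu, and Powell (2026) study limit laws and expansions for this model. Han and Niles-Weed (2024) bound divergences between permutation mixtures and product measures. Our bound is pointwise and controls the gradient.

Section 2 presents the model. Section 3 derives the prior and the estimator. Section 4 contains the optimality results, Section 5 evaluates the formulas numerically, and Section 6 concludes. All proofs are in the Appendix.

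## 2 Two-Way Effects Model with Link Formation

Outcomes, net of covariates, are

$$y_{it}=\alpha_i+\beta_{j(i,t)}+u_{it},\qquad\text{or}\qquad Y=B\theta+U,\tag{2.1}$$

for students $i=1,\dots,r$, periods $t=1,\dots,T$, and teachers $j=1,\dots,c$. Here $\theta=(\alpha',\beta')'$ and $B=[B_1,B_2]$. Let $n=r+c$ and $N=rT$. Each observation is an edge $e$ between a student $i(e)$ and a teacher $j(e)$, and teacher $j$ has $d_j$ observations. Write $L=B'B=D+A$, with degree matrix $D$ and adjacency matrix $A$, and let $\mathcal A=D^{-1/2}AD^{-1/2}$.

**Assumption 2.1 (Degrees).** $2\le T\le\bar d$ and $2\le d_j\le\bar d$ for all $j$.

Each student has $T$ slots and teacher $j$ has $d_j$ slots. The slots are divided non-randomly among $S$ markets, such as school-years. Market $s$ has $N_s\geq1$ slots on each side, and $\bar N=N/S$. The division is otherwise arbitrary, so any number of units may move between markets. An *assignment* pairs the student and teacher slots of each market one to one.

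Let $v=(\mu\mathbf 1_r',\mathbf 0_c')'$ and $\Omega=\operatorname{diag}(\sigma_aI_r,\sigma_bI_c)$ with $\sigma_a,\sigma_b>0$. The standardized effects are $x=\Omega^{-1}(\theta-v)$, with student and teacher blocks $x_a$ and $x_b$.

**Assumption 2.2 (Effects, Matches, and Errors).**

(i) $x\sim\mathcal N(0,I_n)$.

(ii) Given $x$, an assignment is drawn with probability proportional to $\exp\{\tau\sum_e x_{i(e)}x_{j(e)}\}$.

(iii) $U\sim\mathcal N(0,\sigma^2I_N)$ is independent of $(x,B)$, and $\sigma>0$.

Part (ii) is a logit choice among assignments, with complementarity $\tau\in\mathbb R$. Define $\rho\in(-1,1)$ by

$$\tau=\rho/(1-\rho^2).$$

As in the continuum model of Bojilov and Galichon (2016), $\rho$ is the limiting correlation of matched effects; see (A.8) below.

**Assumption 2.3 (Nondegeneracy).** $\sigma_b[1+(T-1)\rho^2]+T\rho\sigma_a\ne0$.

This holds for all $\rho\ge0$ and excludes at most two negative values. We maintain Assumptions 2.1–2.3 unless stated otherwise.

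The loss is $l_w(\hat\theta,\theta)=(\hat\theta-\theta)'W(\hat\theta-\theta)$. As in CHS, $W$ is either $W_{a+b}=I_n/n$ or $W_b=\operatorname{diag}(0_{r\times r},I_c)/c$. Expectations are taken over effects, matches, and errors. The smallest attainable risk is

$$R_w^*=\mathbb E\,l_w(\bar\theta,\theta),\qquad\text{where }\bar\theta=\mathbb E[\theta\mid Y,B].$$

Generic constants $C$ and $\epsilon$ depend only on $\bar d$ and the parameters. Limits are taken as $\bar N\to\infty$, holding $T$, $\bar d$, and the parameters fixed. Note that $r$, $c$, $n$, and $N$ are of the same order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal W_2$ for the quadratic Wasserstein distance, and

$$\delta=\log\log(\bar N+2)/\bar N .$$

## 3 Empirical Bayes with a Prior Derived from Matching

Section 3.1 derives the prior, Section 3.2 defines the estimator, and Section 3.3 estimates its hyperparameters.

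### 3.1 The Prior Implied by the Market

The difficulty is the normalizing constant in Assumption 2.2(ii), which depends on $x$. We study it in a general setting. Let $F$ and $G$ be distributions on $\mathbb R$ with finite variances. Let $k>0$ be twice continuously differentiable and satisfy, for some $K>0$ and all real $a,b$,

$$\int k(a,\cdot)\,dG=\int k(\cdot,b)\,dF=1,\qquad\|\nabla^2\log k(a,b)\|\le K.\tag{3.1}$$

For $z=(a,b)\in\mathbb R^m\times\mathbb R^m$, define the normalized log permanent

$$\Phi_m(z)=\log\Big[\frac1{m!}\sum_{\pi}\prod_{h=1}^mk(a_h,b_{\pi(h)})\Big],$$

where $\pi$ ranges over permutations. Let $z^\uparrow$ be $z$ with its two blocks sorted separately. Draw $m$ independent pairs from $k\,dF\,dG$, and sort the two blocks separately to obtain $\tilde z=(\tilde a,\tilde b)$. Put $\Delta^2(z)=\mathbb E\|\tilde z-z^\uparrow\|^2$.

**Lemma 3.1 (Permanent Bound).** *Under (3.1), for every $m$ and every $z$,*

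$$\|\nabla\Phi_m(z)\|^2\le38K^2\Delta^2(z).$$

For Gaussian samples, $\Delta^2$ is of order $\log\log m$, although the gradient has $2m$ coordinates. We apply the lemma with $F=G=\mathcal N(0,1)$ and

$$k(a,b)=(1-\rho^2)^{-1/2}\exp\{\tau ab-\tau\rho(a^2+b^2)/2\}.\tag{3.2}$$

This is the bivariate normal density with correlation $\rho$, divided by its marginals. Let $z_s(x)$ list the standardized effects attached to the slots of market $s$, and let $\Phi(x)=\sum_s\Phi_{N_s}(z_s(x))$. Define

$$H=I_n+\tau\rho D-\tau A=\frac{(1-\rho^2)I_n+\rho^2D-\rho A}{1-\rho^2}.\tag{3.3}$$

**Lemma 3.2 (Distribution of the Effects Given the Graph).** *We have*

$$p(x\mid B)\propto\exp\{-x'Hx/2-\Phi(x)\}\qquad\text{and}\qquad\mathbb E\|\nabla\Phi(x)\|^2\le Cn\delta .$$

Up to scale, $H$ is the Bethe Hessian. On a tree it is the precision matrix of a Gaussian field with unit variances and correlation $\rho^h$ at distance $h$. On a graph with cycles it can be indefinite, so dropping $\Phi$ need not leave a probability distribution.

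### 3.2 Approximate Posterior Mean

Let $|H|=(H^2)^{1/2}$, and define

$$\Gamma=\sigma^2\Omega^{-1}|H|\Omega^{-1},\qquad\Gamma_0=\sigma^2\Omega^{-1}H\Omega^{-1}.$$

Our estimator and its posterior variance matrix are

$$\hat\theta^*=v+(L+\Gamma)^{-1}B'(Y-Bv),\qquad V=\sigma^2(L+\Gamma)^{-1}.\tag{3.4}$$

In standardized units the posterior precision is $M=|H|+\sigma^{-2}\Omega L\Omega$. Let $M_0=H+\sigma^{-2}\Omega L\Omega$.

**Lemma 3.3 (Invertibility).** *(i) There is $\omega>0$ such that $M\succeq\omega I_n$ for every graph. It can be chosen locally uniformly in the parameters.*

*(ii) $M_0\succeq I_n$ for every graph if*

$$\rho=0\qquad\text{or}\qquad\sigma_a^2+\sigma_b^2+2\sigma_a\sigma_b/\rho\ge\sigma^2.\tag{3.5}$$

Condition (3.5) holds for all $\rho\geq0$ when $\sigma\le\sigma_a+\sigma_b$, as in the calibration of CHS. Under (3.5) we may use $\Gamma_0$ in place of $\Gamma$, and the estimator then solves one sparse positive definite system.

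### 3.3 Hyperparameter Determination

Write $\langle f\rangle=N^{-1}\sum_ef_e$. Let $\hat\mu=\langle y\rangle$, $\tilde y_e=y_e-\hat\mu$, and $\nu_e=d_{j(e)}-1$. Let $\tilde y^a_e$ be the average of $\tilde y$ over the *other* observations of student $i(e)$, and define $\tilde y^b_e$ likewise for teacher $j(e)$. Put

$$\hat C_a=\langle\tilde y\tilde y^a\rangle,\qquad\hat C_b=\frac{\langle\nu\tilde y\tilde y^b\rangle}{\langle\nu\rangle},\qquad\hat C_{ab}=\frac{\langle\nu\tilde y^a\tilde y^b\rangle}{\langle\nu\rangle}.$$

The hyperparameter estimates are

$$\hat\rho=\frac{\hat C_{ab}}{(\hat C_a\hat C_b)^{1/2}},\qquad\hat\sigma_a=\frac{\hat C_a^{1/2}-\hat\rho\hat C_b^{1/2}}{1-\hat\rho^2},\qquad\hat\sigma_b=\frac{\hat C_b^{1/2}-\hat\rho\hat C_a^{1/2}}{1-\hat\rho^2},$$

and $\hat\sigma^2=\langle\tilde y^2\rangle-\hat\sigma_a^2-\hat\sigma_b^2-2\hat\rho\hat\sigma_a\hat\sigma_b$. The statistic $\hat\rho$ is a version of the sorting measure of Borovičková and Shimer (2017).

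**Lemma 3.4 (Consistency).** *Suppose $\sigma_a+\rho\sigma_b>0$ and $\sigma_b+\rho\sigma_a>0$, which holds whenever $\rho\ge0$. Then $(\hat\mu,\hat\rho,\hat\sigma_a,\hat\sigma_b,\hat\sigma^2)$ is consistent.*

Let $\hat\theta^{\rm eb}$ be (3.4) evaluated at these estimates. Set it to zero if they fall outside the parameter space.

## 4 Asymptotic Optimality

We first approximate the posterior and then treat the feasible estimator. Section 4.3 compares the estimator with the CHS class, and Section 4.4 relaxes normality.

### 4.1 Approximation of the Posterior

**Theorem 4.1 (Bayes Optimality).** *For every sample size and every division of the slots into markets:*

*(i)* $\mathbb E\,\mathcal W_2^2\big(p(\theta\mid Y,B),\,\mathcal N(\hat\theta^*,V)\big)\le Cn\delta$.

*(ii)* $0\le\mathbb E\,l_w(\hat\theta^*,\theta)-R_w^*\le C\delta$ *and* $|R_w^*-\mathbb E\operatorname{tr}(WV)|\le C\delta^{1/2}$.

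*Under (3.5), both statements also hold with $\Gamma_0$ in place of $\Gamma$.*

Part (i) approximates the joint posterior of all $n$ effects. It is not a consequence of posterior concentration, since each unit has at most $\bar d$ observations. No eigenvalue of $L$ enters the bound. With a bounded number of markets, the excess squared error summed over all units is $O(\log\log n)$.

### 4.2 Optimality of the Feasible Estimator

**Definition 4.1 (Full Asymptotic Optimality).** An estimator $\hat\theta$ is fully asymptotically optimal if

$$\mathbb P\{l_w(\hat\theta,\theta)\ge l_w(\tilde\theta,\theta)+t\}\to0$$

for every $t>0$ and every sequence of estimators $\tilde\theta$ that use $(Y,B)$ and the true hyperparameters.

**Theorem 4.2 (Empirical Bayes Optimality).** *Under the conditions of Lemma 3.4, $\hat\theta^{\rm eb}$ is fully asymptotically optimal.*

### 4.3 Comparison to Alternative Estimators

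For $\lambda=(\tilde\mu,\lambda_a,\lambda_b,\phi)\in\mathbb R\times(0,\infty)^2\times(-1,1)$, the CHS estimator is

$$\hat\theta(\lambda)=\mathcal R\big[\tilde v+(L+\Lambda^*)^{-1}B'(Y-B\tilde v)\big],\qquad\Lambda^*=\Lambda^{1/2}(I_n-\phi\mathcal A)\Lambda^{1/2}.$$

Here $\Lambda=\operatorname{diag}(\lambda_aI_r,\lambda_bI_c)$ and $\tilde v=(\tilde\mu\mathbf 1_r',\mathbf 0_c')'$. The matrix $\mathcal R$ subtracts the mean teacher effect from all teachers and adds it to all students.

Call the design *balanced* if all $d_j$ equal a fixed $d$, and put $\kappa=(T-1)(d-1)$. In a balanced design, $\Gamma_0$ has the form of $\Lambda^*$ with

$$\lambda_a=\frac{\sigma^2(1+T\tau\rho)}{\sigma_a^2},\qquad\lambda_b=\frac{\sigma^2(1+d\tau\rho)}{\sigma_b^2},\qquad\phi=\phi_\rho:=\frac{\rho\sqrt{Td}}{\sqrt{[1+(T-1)\rho^2][1+(d-1)\rho^2]}}.\tag{4.1}$$

The market thus reproduces the functional form of CHS. It need not respect their parameter space, because

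$$1-\phi_\rho^2=\frac{(1-\rho^2)(1-\kappa\rho^2)}{[1+(T-1)\rho^2][1+(d-1)\rho^2]}.\tag{4.2}$$

**Theorem 4.3 (Efficiency of the CHS Class).**

*(i) Suppose $\rho=0$, or the design is balanced and $\kappa\rho^2<1$. Then a fixed $\lambda$ satisfies $\mathbb E\,l_w(\hat\theta(\lambda),\theta)\le R_w^*+C\delta$.*

*(ii) Let $W=W_{a+b}$. Suppose that (a) the design is balanced and $\kappa\rho^2>1$, or (b) $\rho\ne0$ and the sample variance of $d_1,\dots,d_c$ is bounded away from zero. Then*

$$\liminf\ \inf_{\hat\lambda}\big[\mathbb E\,l_w(\hat\theta(\hat\lambda),\theta)-R_w^*\big]>0,$$

*where the infimum is over all data-driven choices $\hat\lambda$.*

To interpret the threshold, note that a tree has about $\kappa^h$ teachers at distance $2h$ from a given teacher, each with correlation $\rho^{2h}$. These correlations are summable only if $\kappa\rho^2<1$. Beyond that point, and under (3.5), efficiency is restored by evaluating the CHS formula at (4.1), where $|\phi|>1$. Note also that $\phi_\rho$ is not monotone in $\rho>0$. It peaks at $\kappa\rho^4=1$ and then declines to one.

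**Theorem 4.4 (Risk for Teacher Effects).** *Let the design be balanced and $W=W_b$. Define*

$$p_a=1+T\Big(\tau\rho+\frac{\sigma_a^2}{\sigma^2}\Big),\qquad p_b=1+d\Big(\tau\rho+\frac{\sigma_b^2}{\sigma^2}\Big),\qquad p_{ab}=\frac{\sigma_a\sigma_b}{\sigma^2}-\tau .$$

*Let $q$ be the smallest nonnegative root of*

$$p_ap_b\,q=p_{ab}^2[1+(T-1)q][1+(d-1)q].\tag{4.3}$$

*(i) The Bayes risk satisfies*

$$\frac{R_w^*}{\sigma_b^2}\to\mathcal E(\sigma):=\frac{1+(d-1)q}{p_b(1-q)} .$$

*(ii) If $\kappa\rho^4\le1$, then $\lim_{\sigma\to\infty}\mathcal E(\sigma)=1$. If $\kappa\rho^4>1$, then*

$$\lim_{\sigma\to\infty}\mathcal E(\sigma)=\frac{(d-1)(1-\rho^2)[1+(T-1)\rho^2]}{[1+(d-1)\rho^2](\kappa\rho^2-1)}<1 .$$

*(iii) If $\kappa\rho^4>1$, then for every $t>0$ and every sufficiently large fixed $\sigma$,*

$$\mathbb P\Big\{\inf_\lambda l_w(\hat\theta(\lambda),\theta)\ge\sigma_b^2-t\Big\}\to1 .$$

Part (iii) applies even to the oracle that chooses $\lambda$ with knowledge of $\theta$. The limit in (ii) tends to zero as $\rho\to1$. Hence the ratio of the oracle risk to the Bayes risk is unbounded over the parameter space.

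One-way shrinkage, as in Kane and Staiger (2008), also appears as a special case. If $\tau=\sigma_a\sigma_b/\sigma^2$, then (3.5) holds and $L+\Gamma_0$ is diagonal for any class sizes. At this positive level of sorting, a shrunken class mean is an asymptotically optimal estimate of value-added.

### 4.4 Non-Gaussian Effects

Replace Assumption 2.2(i)–(ii) as follows, and drop Assumption 2.3. The effects are independent, with positive $C^2$ densities $f$ for students and $g$ for teachers. Assignments have probability proportional to $\prod_ek(\alpha_{i(e)},\beta_{j(e)})$, where $k$ satisfies (3.1) for these marginals. Consider the possibly improper prior

$$p^\circ(\theta\mid B)\propto\prod_if(\alpha_i)\prod_jg(\beta_j)\prod_ek(\alpha_{i(e)},\beta_{j(e)}).$$

**Theorem 4.5 (Log-Concave Effects).** *Suppose $(\log f)''\le-\omega$ and $(\log g)''\le-\omega$ for some $\omega>0$, and $(a+b)^2/(2\sigma^2)-\log k(a,b)$ is convex. Then the posterior $p^\circ(\theta\mid Y,B)$ is proper and strongly log-concave, and*

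$$\mathbb E\,\mathcal W_2^2\big(p(\theta\mid Y,B),\,p^\circ(\theta\mid Y,B)\big)\le Cn\log(\bar N+1)/\bar N .$$

*Its mean has excess risk at most $C\log(\bar N+1)/\bar N$.*

**Example.** Take any such $f$ and $g$, and the surplus $t\alpha\beta$ with $0\le t\le2/\sigma^2$. There are functions $\psi_a,\psi_b$ such that $k(a,b)=\exp\{tab-\psi_a(a)-\psi_b(b)\}$ has the required marginals (Rüschendorf and Thomsen, 1993). They cancel from the assignment probabilities. The marginal conditions express each as a log-Laplace transform, so both are convex. The conditional laws of a matched pair are therefore strongly log-concave. The inequality of Brascamp and Lieb (1976) gives $\psi_a''=t^2\operatorname{Var}(\beta\mid\alpha)\le t^2/\omega$, and likewise for $\psi_b$. All conditions of the theorem hold.

## 5 Numerical Illustration

Table 1 evaluates (4.1) and Theorem 4.4 at the degrees and variances of the baseline simulation in CHS: $T=2$, $d=20$, $\sigma_a^2=0.6$, and $\sigma_b^2=0.06$. Their simulation sorts units between schools, so only these parameter values are shared with it.

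**Table 1: Optimal Correlation Hyperparameter and Relative Risk**

| $\rho$ | 0 | 0.15 | 0.46 | 0.70 |
|---|---|---|---|---|
| $\phi_\rho$ | 0 | 0.79 | 1.18 | 1.13 |
| $\mathcal E(\sigma)$ at $\sigma^2=0.12$ | 0.159 | 0.130 | 0.068 | 0.033 |
| $\mathcal E(\sigma)$ as $\sigma\to\infty$ | 1 | 1 | 1 | 0.169 |

The restriction $|\phi|<1$ binds once $\rho$ exceeds $19^{-1/2}\approx0.23$. The second threshold is $19^{-1/4}\approx0.48$. At $\rho=0.7$, the optimal estimator explains 83 percent of the variance of teacher effects even in the limit of very noisy outcomes.

## 6 Conclusion

A logit matching market leads to a tractable prior for two-way effects, and the associated linear estimator is asymptotically optimal among all estimators. This provides a foundation for the CHS prior in balanced designs with weak sorting, and shows how to modify it otherwise.

The result has limits. It is a Bayes guarantee under a correctly specified model, and it is informative only when markets contain many teachers. Market membership is exogenous, which rules out sorting on unobserved effects across markets. Allowing such sorting, and estimating the distributions in Section 4.4, remain open.

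## References

Abbe, E., E. Cornacchia, Y. Gu, and Y. Polyanskiy (2021): "Stochastic Block Model Entropy and Broadcasting on Trees with Survey," *Conference on Learning Theory*.

Abowd, J., F. Kramarz, and D. Margolis (1999): "High Wage Workers and High Wage Firms," *Econometrica*, 67.

Abowd, J., K. McKinney, and I. Schmutte (2019): "Modeling Endogenous Mobility in Earnings Determination," *Journal of Business & Economic Statistics*, 37.

Bakry, D., and M. Émery (1985): "Diffusions hypercontractives," *Séminaire de Probabilités XIX*.

Bobkov, S., and M. Ledoux (2019): *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*, Memoirs of the AMS, 261.

Bojilov, R., and A. Galichon (2016): "Matching in Closed-Form: Equilibrium, Identification, and Comparative Statics," *Economic Theory*, 61.

Bonhomme, S. (2020): "Econometric Analysis of Bipartite Networks," in *The Econometric Analysis of Network Data*, Academic Press.

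Bonhomme, S., T. Lamadon, and E. Manresa (2019): "A Distributional Framework for Matched Employer Employee Data," *Econometrica*, 87.

Borovičková, K., and R. Shimer (2017): "High Wage Workers Work for High Wage Firms," NBER Working Paper 24074.

Brascamp, H., and E. Lieb (1976): "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems," *Journal of Functional Analysis*, 22.

Chen, J., N. Deb, and N. Ignatiadis (2026): "Normal Approximations in Nonparametric Empirical Bayes," arXiv:2605.31599.

Cheng, X., S. C. Ho, and F. Schorfheide (2025): "Optimal Estimation of Two-Way Effects under Limited Mobility," arXiv:2506.21987.

Choo, E., and A. Siow (2006): "Who Marries Whom and Why," *Journal of Political Economy*, 114.

Duan, D., H. Lyu, and W. Powell (2026): "Poisson Contingency Tables, Gibbs Permutations, and Entropic Optimal Transport," arXiv:2610.14616.

Dupuy, A., and A. Galichon (2014): "Personality Traits and the Marriage Market," *Journal of Political Economy*, 122.

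Han, Y., and J. Niles-Weed (2024): "Approximate Independence of Permutation Mixtures," arXiv preprint.

Harchaoui, Z., L. Liu, and S. Pal (2020): "Asymptotics of Entropy-Regularized Optimal Transport via Chaos Decomposition," arXiv:2011.08963.

He, J., and J.-M. Robin (2026): "Ridge Estimation of High Dimensional Two-Way Fixed Effect Regression," arXiv:2601.04101.

Jochmans, K., and M. Weidner (2019): "Fixed-Effect Regressions on Network Data," *Econometrica*, 87.

Kane, T., and D. Staiger (2008): "Estimating Teacher Impacts on Student Achievement: An Experimental Evaluation," NBER Working Paper 14607.

Kesten, H., and B. Stigum (1966): "Additional Limit Theorems for Indecomposable Multidimensional Galton–Watson Processes," *Annals of Mathematical Statistics*, 37.

Mossel, E., J. Neeman, and A. Sly (2016): "Belief Propagation, Robust Reconstruction and Optimal Recovery of Block Models," *Annals of Applied Probability*, 26.

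Otto, F., and C. Villani (2000): "Generalization of an Inequality by Talagrand and Links with the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 173.

Ottolini, A., and S. Starr (2026): "Pal's Permanent Conjecture: Proof for Block Uniform Matrices," arXiv:2605.25274.

Rüschendorf, L., and W. Thomsen (1993): "Note on the Schrödinger Equation and I-Projections," *Statistics & Probability Letters*, 17.

Saade, A., F. Krzakala, and L. Zdeborová (2014): "Spectral Clustering of Graphs with the Bethe Hessian," *Advances in Neural Information Processing Systems*, 27.

Yu, Q., and Y. Polyanskiy (2022): "Ising Model on Locally Tree-like Graphs: Uniqueness of Solutions to Cavity Equations," arXiv preprint.

## A Proofs of Main Results

We use two published results.

**(F1)** (Bakry and Émery, 1985; Otto and Villani, 2000.) If a density $p^\circ$ satisfies $-\nabla^2\log p^\circ\succeq\omega I$, then every smooth positive density $p$ with finite variance satisfies

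$$\mathcal W_2^2(p,p^\circ)\le\omega^{-2}\int\|\nabla\log(p/p^\circ)\|^2\,p .$$

**(F2)** (Bobkov and Ledoux, 2019, Section 6.) Let $F_m$ be the empirical distribution of $m$ independent draws from a distribution $F$ on $\mathbb R$. Then $m\,\mathbb E\mathcal W_2^2(F_m,F)$ is at most $C\log\log(m+2)$ if $F$ is standard normal, and at most $C\operatorname{Var}(F)\log(m+1)$ if $F$ is log-concave.

By Assumption 2.1, the matrices $B$, $L$, $A$, and $H$ have bounded norms.

### A.1 Derivation of the Prior

**Proof of Lemma 3.1.** Neither $\Phi_m$ nor $\|\nabla\Phi_m\|$ changes when the blocks are permuted separately, so let $z=z^\uparrow$. All expectations below are finite because $\nabla\Phi_m$ grows at most linearly. We use three facts.

First, $\Phi_m+K\|\cdot\|^2/2$ is a log-sum-exp of convex functions and hence convex. Thus, for all $z_0$ and $z_1$,

$$\Phi_m(z_1)\ge\Phi_m(z_0)+\nabla\Phi_m(z_0)'(z_1-z_0)-\tfrac K2\|z_1-z_0\|^2.\tag{A.1}$$

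Second, (3.1) gives $\mathbb E\exp\Phi_m(a^*,\tilde b)=1$ for every fixed $a^*$. By Jensen's inequality and symmetry, for all fixed $a^*$ and $b^*$,

$$\mathbb E\Phi_m(a^*,\tilde b)\le0,\qquad\mathbb E\Phi_m(\tilde a,b^*)\le0.\tag{A.2}$$

Third, $e^{\Phi_m}$ is the density, relative to $F^m\otimes G^m$, of $m$ independent pairs whose second coordinates have been randomly permuted. Since relative entropy is nonnegative,

$$\mathbb E\Phi_m(\tilde z)=\int\Phi_me^{\Phi_m}\,dF^m\,dG^m\ge0.\tag{A.3}$$

Write $\nabla\Phi_m(z)=\gamma=(\gamma_a,\gamma_b)$, $\Delta_a^2=\mathbb E\|\tilde a-a\|^2$, and $\Delta_b^2=\mathbb E\|\tilde b-b\|^2$. Apply (A.1) with $z_0=z$ and $z_1=(a+\gamma_a/K,\tilde b)$, and take expectations. By (A.2),

$$\Phi_m(z)+\frac{\|\gamma_a\|^2}{2K}\le\|\gamma_b\|\Delta_b+\frac K2\Delta_b^2 .$$

Add the same inequality with the blocks exchanged. This gives

$$2\Phi_m(z)+\frac{\|\gamma\|^2}{2K}\le_{(1)}\|\gamma\|\Delta(z)+\frac K2\Delta^2(z)\le_{(2)}\frac{\|\gamma\|^2}{4K}+\frac{3K}2\Delta^2(z),$$

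where $\le_{(1)}$ is the Cauchy–Schwarz inequality and $\le_{(2)}$ is Young's inequality. Hence, for every $z$,

$$\|\nabla\Phi_m(z)\|^2\le6K^2\Delta^2(z)-8K\Phi_m(z).\tag{A.4}$$

It remains to bound $\Phi_m(z)$ from below. Evaluate (A.4) at $\tilde z$ and use (A.3):

$$\mathbb E\|\nabla\Phi_m(\tilde z)\|^2\le6K^2\,\mathbb E\Delta^2(\tilde z)=12K^2\,\mathbb E\|\tilde z-\mathbb E\tilde z\|^2\le12K^2\Delta^2(z).$$

Now apply (A.1) with $z_0=\tilde z$ and $z_1=z$, take expectations, and use (A.3) again. We obtain

$$\Phi_m(z)\ge-(\sqrt{12}+\tfrac12)K\Delta^2(z)\ge-4K\Delta^2(z).$$

Substitution in (A.4) proves the lemma. ∎

**Proof of Lemma 3.2.** The sum $\sum_e(x_{i(e)}^2+x_{j(e)}^2)=x'Dx$ is the same for all assignments. By (3.2), an assignment therefore has probability

$$\frac{e^{-\Phi(x)}}{\prod_sN_s!}\prod_ek(x_{i(e)},x_{j(e)}).$$

The number of assignments that produce a given $B$ does not depend on $x$. Multiplying by the normal density gives the first claim.

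For the second, group the students of market $s$ by the number $h\le\bar d$ of slots they hold there. Let group $h$ have size $n_h$ and empirical distribution $\hat F_h$. The empirical distribution of the student slots is $\hat F=\sum_h(hn_h/N_s)\hat F_h$. Convexity of $\mathcal W_2^2$ under mixtures and (F2) give

$$N_s\,\mathbb E\mathcal W_2^2(\hat F,F)\le\sum_hhn_h\,\mathbb E\mathcal W_2^2(\hat F_h,F)\le C\log\log(N_s+2).$$

The same bound holds for the teacher slots and for both blocks of $\tilde z$. The squared distance between two sorted vectors in $\mathbb R^{N_s}$ equals $N_s$ times $\mathcal W_2^2$ between their empirical distributions. By the triangle inequality, $\mathbb E\Delta^2(z_s(x))\le C\log\log(N_s+2)$.

Each unit has at most $\bar d$ slots, so $\|\nabla\Phi\|^2\le\bar d\sum_s\|\nabla\Phi_{N_s}(z_s)\|^2$. Lemma 3.1 and Jensen's inequality yield $\mathbb E\|\nabla\Phi\|^2\le CS\log\log(\bar N+2)=CN\delta$. ∎

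**Proof of Lemma 3.3.** (i) For any vector $z=(z_a',z_b')'$ and any student $i$,

$$\sigma_b(Hz)_i+\tau(L\Omega z)_i=\frac{\sigma_b[1+(T-1)\rho^2]+T\rho\sigma_a}{1-\rho^2}\,z_i .$$

The coefficient is nonzero by Assumption 2.3. Since $\|Hz\|^2\le\|H\|\,z'|H|z$ and $\|L\Omega z\|^2\le\|L\|\,\|B\Omega z\|^2$, we obtain $\|z_a\|^2\le Cz'Mz$. Moreover,

$$\sigma_b\|z_b\|\le\sigma_b\|B_2z_b\|\le\|B\Omega z\|+\sigma_a\sqrt T\|z_a\| .$$

Hence $\|z\|^2\le Cz'Mz$, with $C$ locally bounded in the parameters.

(ii) The form $z'(M_0-I_n)z$ is a sum over edges of quadratic forms in $(z_{i(e)},z_{j(e)})$, each with matrix

$$\begin{bmatrix}\tau\rho+\sigma_a^2/\sigma^2&\sigma_a\sigma_b/\sigma^2-\tau\\ \sigma_a\sigma_b/\sigma^2-\tau&\tau\rho+\sigma_b^2/\sigma^2\end{bmatrix}.$$

The diagonal is positive. The determinant is zero if $\rho=0$. Otherwise, because $\tau^2(1-\rho^2)=\tau\rho$, it equals

$$\tau\rho\big[(\sigma_a^2+\sigma_b^2+2\sigma_a\sigma_b/\rho)/\sigma^2-1\big],$$

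which is nonnegative under (3.5). ∎

### A.2 Proof of the Posterior Approximation

The density $p(x\mid B)$ is bounded by a multiple of the normal density, and its score grows at most linearly. Integration by parts therefore gives

$$\mathbb E[\varphi'(Hx+\nabla\Phi)]=\mathbb E[\operatorname{div}_x\varphi]\tag{A.5}$$

for every smooth field $\varphi(x,B)$ that, with its derivatives, grows polynomially in $x$.

**Proof of Theorem 4.1.** Let $H_-=(|H|-H)/2\succeq0$, so that $H_-H=-H_-^2$. Taking $\varphi=H_-x$ in (A.5) gives

$$\mathbb E[(H_-x)'\nabla\Phi]=\mathbb E\|H_-x\|^2+\mathbb E\operatorname{tr}H_- .$$

It follows that

$$\mathbb E\|H_-x\|^2\le\mathbb E\|\nabla\Phi\|^2,\qquad\mathbb E\|\nabla\Phi-2H_-x\|^2=\mathbb E\|\nabla\Phi\|^2-4\,\mathbb E\operatorname{tr}H_-.\tag{A.6}$$

Let $p$ be the exact posterior of $x$. Let $p^\circ\propto p(Y\mid x,B)\exp(-x'|H|x/2)$, which is $\mathcal N(\hat\theta^*,V)$ in standardized units and has precision $M\succeq\omega I_n$. By Lemma 3.2, $\nabla\log(p/p^\circ)=2H_-x-\nabla\Phi$. Thus

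$$\mathbb E\mathcal W_2^2(p,p^\circ)\le_{(1)}\omega^{-2}\,\mathbb E\|\nabla\Phi-2H_-x\|^2\le_{(2)}Cn\delta,$$

where $\le_{(1)}$ uses (F1) and iterated expectations, and $\le_{(2)}$ uses (A.6) and Lemma 3.2. This proves (i).

By (i), on an enlarged probability space we can write

$$\theta=\hat\theta^*+\varepsilon+\zeta,\qquad\varepsilon\mid Y,B\sim\mathcal N(0,V),\qquad\mathbb E\|\zeta\|^2\le Cn\delta.\tag{A.7}$$

Then $\bar\theta-\hat\theta^*=\mathbb E[\zeta\mid Y,B]$, so $\mathbb E\|\bar\theta-\hat\theta^*\|^2\le Cn\delta$. The excess risk of any estimator $\tilde\theta$ equals $\mathbb E\,l_w(\tilde\theta,\bar\theta)$, and $\|W\|\le C/n$. This proves the first claim in (ii). The second follows from the first, (A.7), and the Cauchy–Schwarz inequality, because $\mathbb E\,\varepsilon'W\varepsilon=\mathbb E\operatorname{tr}(WV)\le C$.

Under (3.5), define $p^\circ$ with $H$ instead of $|H|$. Its precision is $M_0\succeq I_n$ and $\nabla\log(p/p^\circ)=-\nabla\Phi$, so the same argument applies. ∎

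**Proof of Theorem 4.5.** As in Lemma 3.2, $p(\theta\mid Y,B)\propto p^\circ(\theta\mid Y,B)e^{-\Phi(\theta)}$. The log-concave case of (F2) gives $\mathbb E\|\nabla\Phi\|^2\le CS\log(\bar N+1)$. Each edge contributes a convex term to $-\log p^\circ(\theta\mid Y,B)$, and the marginal densities contribute a Hessian of at least $\omega I_n$. Now apply (F1) and argue as above. ∎

### A.3 Two Auxiliary Lemmas

**Lemma A.1 (Quadratic Forms).** *If $J=J(B)$ satisfies $\|J\|\le C$, then $(Jx)'Hx=\operatorname{tr}J+o_p(n)$.*

**Proof.** Let $Z=[(Jx)'Hx-\operatorname{tr}J]/n$, so that $\|\nabla Z\|\le C\|x\|/n$. Taking $\varphi=\tanh(Z)Jx$ in (A.5) gives

$$n\,\mathbb E[Z\tanh Z]\le\mathbb E\big[\|Jx\|(\|\nabla\Phi\|+\|\nabla Z\|)\big]\le C(n\delta^{1/2}+1).$$

Hence $Z\to_p0$. ∎

**Lemma A.2 (Structure of the Graph).** *(i) For fixed $\ell$, the expected number of units within distance $\ell$ of a cycle of length at most $\ell$ is $o(n)$. Repeated matches count as cycles of length two.*

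*(ii) For every $t>0$ there is $t_0>0$ such that, with probability tending to one, $L$ has at most $tn$ eigenvalues below $t_0$.*

**Proof.** (i) Reveal the partners of the student slots in a fixed order. Call a step *bad* if it joins two units already within distance $\ell$, and let $Z$ count the bad steps. Under uniformly random assignment, a step with $h$ slots left in its market is bad with conditional probability at most $C_\ell/h$. Writing $\mathbb E_0$ for the uniform expectation, we have for every $u>0$

$$\log\mathbb E_0e^{uZ}\le e^uC_\ell\sum_s(1+\log N_s)\le e^uC_\ell S(1+\log\bar N)=o(N).$$

Given $x$, the log likelihood ratio of the actual to the uniform assignment is at most $|\tau|x'Dx$, which has mean $2|\tau|N$. The variational formula for relative entropy gives $u\,\mathbb EZ\le2|\tau|N+o(N)$. Since $u$ is arbitrary, $\mathbb EZ=o(N)$. The last revealed edge of any cycle of length at most $\ell$ is bad, and degrees are bounded. This proves (i).

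(ii) All degrees are at least two, so every component contains a cycle. By (i), there are $o_p(n)$ components with at most $\ell$ units. There are at most $n/\ell$ larger ones, so the number of components is $o_p(n)$.

Fix $h>2/t$ and root a spanning tree in each component. Mark the root, and mark the units whose depth lies in the least populated residue class modulo $h$. At most $n/h+o_p(n)$ units are marked, and every unit is joined to a marked one by a path of length less than $h$. If $z$ vanishes on the marked units, each coordinate of $z$ is an alternating sum of the entries of $Bz$ along such a path. Hence $\|z\|^2\le C_hz'Lz$. The Courant–Fischer theorem gives the claim with $t_0=1/C_h$. ∎

### A.4 Proof of Empirical Bayes Optimality

**Proof of Lemma 3.4.** Let $\xi_e=x_{i(e)}$ and $\eta_e=x_{j(e)}$. Let $\bar\eta_e$ average $\eta$ over the other observations of student $i(e)$, and let $\bar\xi_e$ average $\xi$ over the other observations of teacher $j(e)$. Let $h$ denote either the weight $1$ or the weight $\nu$, and write $\approx$ for equality up to $o_p(1)$. The law of large numbers gives $\langle\xi^2\rangle\approx1$ and $\langle h\eta^2\rangle\approx\langle h\rangle$. Exactly, $\langle\xi\bar\eta\rangle=\langle\xi\eta\rangle$ and $\langle\nu\bar\xi\eta\rangle=\langle\nu\xi\eta\rangle$. We claim that

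$$\langle h\xi\eta\rangle\approx\rho\langle h\rangle,\quad\langle h\eta\bar\eta\rangle\approx\rho^2\langle h\rangle,\quad\langle\nu\xi\bar\xi\rangle\approx\rho^2\langle\nu\rangle,\quad\langle\nu\bar\xi\bar\eta\rangle\approx\rho^3\langle\nu\rangle.\tag{A.8}$$

If $\rho=0$, then $H=I_n$, and (A.8) follows from Lemma A.1. Only repeated matches contribute to the traces, and there are $o_p(n)$ of them by Lemma A.2.

Let $\rho\ne0$. Apply Lemma A.1 to the diagonal matrix with entry $h$ for teachers and zero for students. Together with the law of large numbers, this gives $\tau\rho\langle h\rangle\approx\tau\langle h\xi\eta\rangle$, the first relation. Next, (3.3) implies

$$(Hx)_{i(e)}=\frac{\xi_e-\rho\eta_e}{1-\rho^2}-\tau(T-1)(\bar\eta_e-\rho\xi_e),\qquad(Hx)_{j(e)}=\frac{\eta_e-\rho\xi_e}{1-\rho^2}-\tau\nu_e(\bar\xi_e-\rho\eta_e).$$

Average the first identity against $h_e\eta_e$. Then average the second against $\xi_e$, and finally against $\bar\eta_e$. In each case the left side is $o_p(1)$ by Lemma A.1, since the trace is zero or comes from repeated matches. The first term on the right is $o_p(1)$ by the relations already obtained. This yields, in turn,

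$$\langle h\eta\bar\eta\rangle\approx\rho\langle h\xi\eta\rangle,\qquad\langle\nu\xi\bar\xi\rangle\approx\rho\langle\nu\xi\eta\rangle,\qquad\langle\nu\bar\xi\bar\eta\rangle\approx\rho\langle\nu\eta\bar\eta\rangle,$$

and proves (A.8).

The law of large numbers gives $\hat\mu\to_p\mu$. Given $(x,B)$, the terms of the sample moments that involve $U$ have variance $O_p(1/n)$. Their means vanish, apart from $\sigma^2$ in the second moment and a contribution of repeated matches to $\hat C_{ab}$. Expanding and using (A.8),

$$\hat C_a\approx(\sigma_a+\rho\sigma_b)^2,\qquad\hat C_b\approx(\sigma_b+\rho\sigma_a)^2,\qquad\hat C_{ab}\approx\rho(\sigma_a+\rho\sigma_b)(\sigma_b+\rho\sigma_a),$$

and $\langle\tilde y^2\rangle\approx\sigma_a^2+\sigma_b^2+2\rho\sigma_a\sigma_b+\sigma^2$. The continuous mapping theorem completes the proof. ∎

**Proof of Theorem 4.2.** By polynomial approximation, the map $H\mapsto|H|$ is uniformly continuous in spectral norm on bounded sets, uniformly in the dimension. Lemmas 3.3(i) and 3.4 therefore imply

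$$\|\hat\theta^{\rm eb}-\hat\theta^*\|=o_p(1)(\sqrt n+\|Y\|)=o_p(\sqrt n).$$

Write $\|z\|_W^2=z'Wz$. By (A.7), $\|\hat\theta^{\rm eb}-\theta\|_W=\|\varepsilon\|_W+o_p(1)$, and $\|\varepsilon\|_W=O_p(1)$.

For a competitor $\tilde\theta$, let $z=\tilde\theta-\hat\theta^*$. Then $\|\tilde\theta-\theta\|_W\ge\|z-\varepsilon\|_W-o_p(1)$, and

$$\|z-\varepsilon\|_W^2\ge\|\varepsilon\|_W^2-(z'W\varepsilon)^2/\|z\|_W^2,$$

with $0/0=0$. Given $(Y,B)$, the last term has mean at most $\|W\|\|V\|=O(1/n)$. The claim follows. ∎

### A.5 Proofs of the Comparison Results

**Proof of Theorem 4.3.** (i) By (4.1) and (4.2), or directly if $\rho=0$, there is an admissible $\lambda$ with $\tilde\mu=\mu$ and $\Lambda^*=\Gamma_0$. This matrix is positive definite, so $\Gamma=\Gamma_0$ and $\hat\theta(\lambda)=\mathcal R\hat\theta^*$. We have $\|\mathcal R\|\le C$. By Jensen's inequality,

$$\mathbb E\|\mathcal R\bar\theta-\bar\theta\|^2\le\mathbb E\|\mathcal R\theta-\theta\|^2=n\sigma_b^2/c\le C.$$

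Hence $\mathbb E\|\hat\theta(\lambda)-\bar\theta\|^2\le Cn\delta$.

(ii) Let $\Xi=(\Lambda^*-\Gamma_0)/(1+\lambda_a+\lambda_b)$. It is a linear combination, with bounded coefficients, of four matrices of bounded norm that do not depend on $\lambda$. All bounds below are uniform in $\lambda$.

*Step 1. The penalties differ.* We show that $\|\Xi\|_F^2\ge\epsilon n$, where $\|\cdot\|_F$ is the Frobenius norm. If $\lambda_a+\lambda_b$ exceeds a large constant, the diagonal of $\Xi$ suffices. Otherwise it is enough to bound $\|\Lambda^*-\Gamma_0\|_F^2$ from below.

In case (b), the teacher diagonal of $\Lambda^*$ is constant. That of $\Gamma_0$ is $\sigma^2(1+\tau\rho d_j)/\sigma_b^2$, whose sample variance is bounded away from zero.

In case (a), the triple $(\lambda_a,\lambda_b,\phi\sqrt{\lambda_a\lambda_b})$ lies in the closed set $\{z\in\mathbb R^3:z_3^2\le z_1z_2\}$. By (4.2), the triple of $\Gamma_0$ lies outside it. Since $\|\mathcal A\|_F^2\ge2N/(Td)$, the bound follows.

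*Step 2. The normal equations.* Let $\iota_a$ and $\iota_b$ be the indicator vectors of students and teachers. Let $\Pi$ project onto the orthogonal complement of $\iota_a$, $\iota_b$, $\mathcal A\iota_a$, $\mathcal A\iota_b$, and $\Gamma_0v$. The matrix $\mathcal R$ adds a multiple of $\iota_a-\iota_b$, which $L$ annihilates. Therefore

$$\Pi(L+\Lambda^*)\hat\theta(\lambda)=\Pi B'Y,\qquad\Pi(L+\Gamma_0)\hat\theta^*=\Pi B'Y-2\sigma^2\Pi\Omega^{-1}H_-\hat x,$$

where $\hat x=\Omega^{-1}(\hat\theta^*-v)$. By (A.6), Jensen's inequality, and $\mathbb E\|\hat\theta^*-\bar\theta\|^2\le Cn\delta$, we have $\|H_-\hat x\|=o_p(\sqrt n)$. Subtracting the two equations and dividing by $1+\lambda_a+\lambda_b$ gives

$$C\|\hat\theta(\lambda)-\hat\theta^*\|\ge\|\Pi\Xi\hat\theta^*\|-o_p(\sqrt n).\tag{A.9}$$

*Step 3. The estimators differ.* Given $(x,B)$, the vector $\hat\theta^*$ is Gaussian with mean of norm $O_p(\sqrt n)$ and covariance $\sigma^{-2}VLV$. Apply Chebyshev's inequality to the finitely many quadratic forms generated by the four matrices. This gives

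$$\|\Pi\Xi\hat\theta^*\|^2\ge\sigma^{-2}\|\Pi\Xi VB'\|_F^2-O_p(\sqrt n).$$

Removing $\Pi$ changes the squared Frobenius norm by $O(1)$. If $L$ has at most $tn$ eigenvalues below $t_0$, then

$$\|\Xi VB'\|_F^2\ge t_0\big(\|\Xi V\|_F^2-tn\|\Xi V\|^2\big)\ge t_0(\epsilon-Ct)n,$$

by Step 1 and the boundedness of $V$ and $V^{-1}$. Choose $t$ small and apply Lemma A.2(ii). By (A.9) and $\|\hat\theta^*-\bar\theta\|=o_p(\sqrt n)$, we obtain $\inf_\lambda\|\hat\theta(\lambda)-\bar\theta\|^2\ge\epsilon n$ with probability tending to one. The excess risk equals $\mathbb E\|\hat\theta(\hat\lambda)-\bar\theta\|^2/n$, so (ii) follows. ∎

**Proof of Theorem 4.4.** (i) By Theorem 4.1,

$$R_w^*/\sigma_b^2=c^{-1}\sum_j\mathbb E[M^{-1}]_{jj}+o(1).$$

The proof of Lemma 3.3(i) also applies to the infinite tree with degrees $T$ and $d$. On this tree and on all balanced graphs, $M^{-1}$ can therefore be approximated uniformly in norm by a polynomial in $H$ and $\Omega L\Omega$. A diagonal entry of such a polynomial depends only on a ball of fixed radius. By Lemma A.2(i), the limit is the entry $[M^{-1}]_{jj}$ on the tree.

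Root the tree at $j$, and let $h^-$ be the parent of unit $h$. For finitely supported $z$,

$$z'Hz=z_j^2+\sum_{h\ne j}\frac{(z_h-\rho z_{h^-})^2}{1-\rho^2}\ge0 .$$

Thus $M=M_0$ on the tree, with diagonal entries $p_a,p_b$ and edge entries $p_{ab}$. Because $[M^{-1}]_{jj}=\sup_z(2z_j-z'Mz)$, this entry is the limit of its values on finite balls. Eliminating units from the boundary inward gives the recursion

$$g_a\leftarrow[p_a-(T-1)p_{ab}^2g_b]^{-1},\qquad g_b\leftarrow[p_b-(d-1)p_{ab}^2g_a]^{-1},$$

started at zero. The iterates are diagonal entries of inverses of principal submatrices of $M$, so they lie in $(0,1/\omega]$. The recursion is monotone, so they increase to its smallest positive fixed point.

With $q=p_{ab}^2g_ag_b$, the fixed-point equations read $p_ag_a=1+(T-1)q$ and $p_bg_b=1+(d-1)q$. Positive fixed points thus correspond, in increasing order, to nonnegative roots of (4.3). Finally,

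$$[M^{-1}]_{jj}=(p_b-dp_{ab}^2g_a)^{-1}=g_b/(1-q)=\mathcal E(\sigma).$$

(ii) If $\rho=0$, then $q\to0$ and $p_b\to1$. Otherwise (4.3) converges to

$$q[1+(T-1)\rho^2][1+(d-1)\rho^2]=\rho^2[1+(T-1)q][1+(d-1)q],$$

whose roots are $\rho^2$ and $1/(\kappa\rho^2)$. Also $p_b\to[1+(d-1)\rho^2]/(1-\rho^2)$. Substituting the smaller root gives both limits. The second is less than one because $[1+(d-1)q]/(1-q)$ increases in $q$.

(iii) Let $Q=\mathcal A_{21}\mathcal A_{12}$, formed from the off-diagonal blocks of $\mathcal A$. Its spectrum lies in $[0,1]$, and $Q\mathbf 1_c=\mathbf 1_c$. By (4.2), $\phi_\rho^2>1$. Fix $s_0\in(\phi_\rho^{-2},1)$, and let $P$ be the spectral projector of $Q$ for $[0,s_0]$. We have

$$(Hx)_b+\frac{\tau}{1+T\tau\rho}A_{21}(Hx)_a=(1+d\tau\rho)(I-\phi_\rho^2Q)x_b .$$

Multiply by $x_b'(I-P)$ and apply Lemma A.1. This gives

$$\operatorname{rank}(I-P)+(1+d\tau\rho)(\phi_\rho^2s_0-1)\|(I-P)x_b\|^2\le o_p(n).$$

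Hence $\operatorname{rank}(I-P)=o_p(n)$ and $\|P\beta\|^2/c\to_p\sigma_b^2$.

Block inversion of $L+\Lambda^*$ and $P\mathbf 1_c=0$ show that $P\hat\beta(\lambda)$ is a scalar multiple of

$$z=P(I-\psi Q)^{-1}K_h(B\Omega x+U),\qquad K_h=h_1\mathcal A_{21}B_1'+h_2B_2',$$

for a unit vector $h\in\mathbb R^2$. Here

$$\psi=\frac{(\sqrt{Td}-\phi\sqrt{\lambda_a\lambda_b})^2}{(T+\lambda_a)(d+\lambda_b)}\in[0,1)$$

by the Cauchy–Schwarz inequality. Minimizing over the scalar gives

$$\|\hat\beta(\lambda)-\beta\|^2\ge\|P\beta\|^2-(z'\beta)^2/\|z\|^2.\tag{A.10}$$

In the remaining bounds, $C$ and $\epsilon$ do not depend on $\sigma$, and remainders are uniform in $(h,\psi)$.

Consider an observation whose student has $T$ distinct teachers. Its column of $K_h$ contains the entries $h_1/\sqrt{Td}$ and $h_1/\sqrt{Td}+h_2$. Lemma A.2(i) and the rank bound thus give $\|PK_h\|_F^2\ge\epsilon n-o_p(n)$. By Chebyshev's inequality, $\|PK_hU\|^2\ge\epsilon\sigma^2n-o_p(n)$. Since $(I-\psi Q)^{-1}\succeq I$ commutes with $P$,

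$$\|z\|\ge[\epsilon\sigma-C-o_p(1)]\sqrt n .$$

Next, expand $P(I-\psi Q)^{-1}=\sum_{\ell\ge0}\psi^\ell PQ^\ell$, where $\|PQ^\ell\|\le s_0^\ell$. Given $(x,B)$, the supremum over $(h,\psi)$ of the absolute contribution of $U$ to $z'\beta$ has mean at most $C\sigma\|\beta\|\sum_\ell s_0^\ell$. Hence $|z'\beta|\le Cn+o_p(n)$.

For large $\sigma$, the last term in (A.10) is therefore at most $Cn/(\epsilon\sigma-C)^2+o_p(n)$. Dividing by $c$ proves (iii). ∎
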